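# Quasi-monotone Subgradient Methods for Taxation of Far-Sighted Producers

Claude

*Autonomous unpublished manuscript*

**Abstract** A subgradient method can adjust pollution taxes by observing only the total emissions. We study what happens when the producers know the method and manipulate it. They have concave utilities and unknown discount factors not exceeding $1-1/H$, where $H$ is known, and taxes may have either sign. We propose a modification of the double averaging method. If each producer takes the emissions of the others as given, in particular in every open-loop Nash equilibrium, its error in the dual objective is $O(1/\sqrt t+H/t)$ at every period $t$. With another scaling, the error is $O(\sqrt{H/t})$ in every pure Nash equilibrium, including those sustained by threats. In high dimension, both rates are optimal among linear rules with nonnegative coefficients. No rule of this class that delays its reaction by $H$ periods can improve on the second rate.

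**Keywords** Convex optimization · Subgradient methods · Strategic agents · Rate of convergence · Lower complexity bounds

**Mathematics Subject Classification** 90C25 · 91A25 · 68Q25

## 1 Introduction

Subgradient methods for Lagrangian duals can be read as price adjustment. A center posts prices, the agents respond, and the excess demand is an antisubgradient of the dual function. In this setting every test point is a price that somebody pays. Nesterov and Shikhman [1] therefore added a second averaging to dual averaging [2], and obtained the optimal rate $O(1/\sqrt t)$ at all test points. One of their applications is a tax rule that observes only the total pollution of an industry.

Their producers maximize current profit. But a producer who knows the rule also knows that today's emission changes tomorrow's tax. Karp and Livernois [3] studied the open-loop and Markov equilibria that arise under automatic adjustment of an emission tax. In learning theory, Amin, Rostamizadeh and Syed [4] showed that a buyer with discount factor $1-1/H$ can impose a loss of order $H$ on a seller.

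The usual remedy is to react late, so that manipulation does not pay. Haghtalab, Lykouris, Nietert and Wei [5] developed it into a general reduction. They obtained regret additive in $H$ for pricing one good, while their bounds for multidimensional problems grow with the dimension. Dai, Golrezaei and Jaillet [6] freeze the dual variables during epochs. Using individual reports and payments, they obtain regret $\tilde O(\sqrt T)$ in one equilibrium of a stochastic allocation problem. For the tax rules considered here, waiting has an unavoidable cost:

*In high dimension, a delay of $H$ periods multiplies the complexity by $H$.*

We show that this factor can be avoided by tolerating the manipulation and using its structure. Our method reacts at once, and gives its latest tax prediction an extra weight $3H$. It needs an upper bound $H$ on the producers' horizons and allows negative taxes. If each producer takes the emissions of the others as given, then from some period of order $\epsilon^{-2}+H/\epsilon$ on, all taxes are $\epsilon$-optimal. If the producers may threaten each other, a rescaled version needs $O(H/\epsilon^2)$ periods. In high dimension, neither bound can be improved by a linear rule with nonnegative coefficients.

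## 2 Strategic Behavior and Existing Adjustment Rules

There are $n$ producers and $m$ pollutants. Producer $i$ chooses a net emission $v$ from a nonempty compact convex set $V_i\subset\mathbb R^m$, and has a continuous concave utility $\phi_i(v)$. The center wants to maximize total utility subject to $\sum_i v_i=b$. (Inequality constraints are discussed in Sect. 4.3.) The dual problem is

$$
f_*=\min_{p\in\mathbb R^m}\Big\{f(p):=\langle b,p\rangle+\sum_{i=1}^n f_i(p)\Big\},\qquad f_i(p)=\max_{v\in V_i}[\phi_i(v)-\langle p,v\rangle].\tag{1}
$$

**Assumption 2.1** The center knows $b$, positive numbers $L,R$, and an integer $H\ge2$ such that:

1. $\|b\|+\sum_iL_i\le L$, where $L_i=\max_{v\in V_i}\|v\|$.
2. Problem (1) has a solution $p_*$ with $\|p_*\|\le R$.
3. Each producer has a discount factor $\beta_i\in[0,\bar\beta]$, where $\bar\beta=1-1/H$.

Thus $f_i$ is $L_i$-Lipschitz and $f$ is $L$-Lipschitz. In period $t\ge0$ the center posts $p_t$, the producers choose $v_{i,t}$, and the center observes the excess $e_t=\sum_iv_{i,t}-b$.

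A *rule* specifies $p_t$ as a function of $e_0,\dots,e_{t-1}$. We always require $\sum_t\bar\beta^t\sup\|p_t\|<\infty$, the supremum being over all excesses of norm at most $L$. A rule is *monotone* if each $p_t^{(j)}$ is a nondecreasing function of $e_0^{(j)},\dots,e_{t-1}^{(j)}$ alone, vanishing at zero. We call it *linear* if

$$
p_t=\sum_{k<t}h_{t,k}e_k,\qquad h_{t,k}\ge0.\tag{2}
$$

When started at zero with prescribed parameters, the subgradient method, dual averaging, double averaging, and their delayed versions are linear. With projection onto $\mathbb R^m_+$, they are monotone.

The producers know the rule. In period $t$, producer $i$ evaluates the future by

$$
U_{i,t}=\sum_{s\ge t}\beta_i^{s-t}\,[\phi_i(v_{i,s})-\langle p_s,v_{i,s}\rangle].
$$

We distinguish three kinds of paths $\{v_{i,t}\}$. After any deviation, taxes are recomputed by the rule.

- On a *Cournot path*, no producer can increase any $U_{i,t}$ by changing $v_{i,t}$ alone, all other emissions being fixed.
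- In an *open-loop equilibrium*, no producer can do so by changing its whole plan $\{v_{i,s}\}_{s\ge t}$, the plans of the others being fixed.
- A *Nash path* is generated by pure strategies that may depend on all past emissions. At no period $t$ of the path can a producer increase $U_{i,t}$ by switching to another strategy.

An open-loop equilibrium is both a Cournot path and a Nash path. In particular, both notions cover the optimal plan of a single producer.

**Lemma 2.1** *Under a linear rule, the Cournot paths are exactly the solutions of*

$$
v_{i,t}\in\operatorname*{Argmax}_{v\in V_i}[\phi_i(v)-\langle q_{i,t},v\rangle],\qquad q_{i,t}=p_t+\sum_{s>t}\beta_i^{s-t}h_{s,t}v_{i,s}.\tag{3}
$$

*At least one such path exists.*

*Proof* As a function of $v_{i,t}$, the value $U_{i,t}$ equals $\phi_i(v_{i,t})-\langle q_{i,t},v_{i,t}\rangle$ plus a constant. In the product topology, the set of all paths is compact and convex, and each $q_{i,t}$ is continuous. Hence (3) defines a correspondence of this set into itself with closed graph and nonempty convex values. By the Fan–Glicksberg theorem [7], it has a fixed point. □

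So the center does not observe a subgradient at $p_t$. Each producer answers at its own shadow price $q_{i,t}$, which depends on its future actions.

This can stall the taxation method of [1]. Take $m=n=b=1$, $V_1=[1,2]$, $\phi_1(v)=v$, and $\beta_1=\bar\beta$. Then $f(p)=1+(1-p)_+$, and all excesses are nonnegative. Double simple averaging with the standard scaling $\sqrt{t+1}$ has $h_{s,t}\ge(s-t)(s+1)^{-3/2}$. Since $\bar\beta^H\ge\frac14$, we get $q_{1,t}\ge\frac18H^2(t+H+1)^{-3/2}$. Hence $e_t=0$ as long as $t+H+1<\frac14H^{4/3}$. Throughout this time the tax is zero and the error is one.

**Contents** In Sect. 3 we present the method and an estimate valid for any behavior of the producers. In Sect. 4 we apply it to Cournot paths and Nash paths. Section 5 contains the lower bounds, and Sect. 6 lists the remaining questions.

**Notation** All norms are Euclidean. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, componentwise for vectors. The $j$th coordinate of $x$ is $x^{(j)}$, and $0^0=1$.

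## 3 Method with Overweighted Last Prediction

Fix $K=3H$, $\nu=1/K$, and $\theta\in\{1,2K\}$. Define

$$
a_t=t+K,\qquad N_t=\theta t+4K^2,\qquad \eta_t=\frac{R}{L\sqrt{N_t}},\qquad \gamma_t=\frac{a_t}{\eta_t}.
$$

> **Double Averaging with Overweighted Last Prediction**
>
> Set $S_0=Y_0=0$ and $A_0=0$. For $t\ge0$:
>
> **1.** Compute the prediction $z_t=S_t/\gamma_t$.
>
> **2.** Post the taxes $\displaystyle p_t=\frac{Y_t+Ka_tz_t}{A_t+Ka_t}$. $\qquad\qquad(4)$
>
> **3.** Observe $e_t$. Update $S_{t+1}=S_t+a_te_t$, $\;Y_{t+1}=Y_t+a_tz_t$, $\;A_{t+1}=A_t+a_t$.

With $K=1$ in Step 2, this is double averaging [1], up to a shift in the index of $\gamma_t$. Taking the test point between an average and the last prediction is also the idea of the schedule-free methods of Defazio et al. [8]. What matters here is the size of the extra weight.

Denote $c_t=a_t\eta_t$ and

$$
\Gamma_t=A_t+Ka_t=\tfrac12a_t^2+(K-\tfrac12)a_t-\tfrac12K(K-1).
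$$

From these formulas, the sequences $\eta_t$, $\Gamma_t/a_t^2$, and $c_t/\Gamma_t$ decrease, while $\gamma_t$, $\eta_t\sqrt{a_t}$, $c_t$, and $\Gamma_t$ increase. Moreover,

$$
\Gamma_t\ge\tfrac12a_t^2,\qquad L^2c_tN_t=R^2\gamma_t.\tag{5}
$$

Method (4) is a linear rule with

$$
h_{s,k}=\frac{a_k}{\Gamma_s}\,(\eta_{k+1}+\dots+\eta_{s-1}+K\eta_s).
$$

Put $\omega_{k,j}=\Gamma_kh_{k+j,k}/(K+j-1)$ for $j\ge1$. The monotonicity properties give

$$
1\ge\frac{\omega_{k,j}}{c_k}\ge\frac{\Gamma_k\,\eta_{k+j}}{\Gamma_{k+j}\,\eta_k}\ge\Big(1+\frac j{a_k}\Big)^{-5/2}\ge1-\frac{5j}{2a_k}.
$$

Therefore,

$$
0\le c_k-\omega_{k,j}\le\tfrac52j\eta_k,\qquad \sum_{k<T}\eta_k\le\eta_T\sqrt{a_T}\sum_{k<T}a_k^{-1/2}\le2c_T.\tag{6}
$$

We now derive a counterpart of the relaxed estimate sequence condition of [1]. Consider any path generated with (4), and any vectors $D_{i,t}\in\mathbb R^m$. Define

$$
q_{i,t}=p_t+D_{i,t}/\Gamma_t,\qquad \delta_{i,t}=f_i(q_{i,t})-\phi_i(v_{i,t})+\langle q_{i,t},v_{i,t}\rangle\ge0,
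$$

$$
\bar D_{i,0}=0,\qquad \bar D_{i,t+1}=(1-\nu)\bar D_{i,t}+\nu D_{i,t}.
$$

For $T\ge1$, let $y_T=Y_T/A_T$ and $B_T=\frac12L^2Tc_T+\sum_i\Theta_{i,T}$, where

$$
\Theta_{i,T}=L_i\|\bar D_{i,T}\|-\sum_{t<T}\langle v_{i,t},\bar D_{i,t+1}-\bar D_{i,t}\rangle+\nu\sum_{t<T}\Gamma_t\delta_{i,t}.\tag{7}
$$

**Lemma 3.1** *For all $T\ge1$,*

$$
A_Tf(y_T)+\tfrac12\gamma_T\|z_T\|^2\le\sum_{t<T}a_t\sum_i\phi_i(v_{i,t})+B_T.\tag{8}
$$

*Proof* Fix $i$. The function $\psi(Y,A)=\max_{v\in V_i}[A\phi_i(v)-\langle Y,v\rangle]$ is convex, and it equals $Af_i(Y/A)$ for $A>0$. Consider the points

$$
X_t=(Y_t+\bar D_{i,t},A_t),\qquad X_t'=(\Gamma_tq_{i,t},\Gamma_t).
$$

Steps 2 and 3 give $X_{t+1}=(1-\nu)X_t+\nu X_t'$. The linear function $\ell_t(Y,A)=A\phi_i(v_{i,t})-\langle Y,v_{i,t}\rangle$ satisfies $\ell_t\le\psi$ and $\psi(X_t')=\ell_t(X_t')+\Gamma_t\delta_{i,t}$. Hence

$$
\psi(X_{t+1})-\psi(X_t)\le\nu[\psi(X_t')-\psi(X_t)]\le\ell_t(X_{t+1}-X_t)+\nu\Gamma_t\delta_{i,t}.
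$$

We sum over $t<T$, using $\psi(X_0)=0$ and $\psi(X_T)\ge A_Tf_i(y_T)-L_i\|\bar D_{i,T}\|$. This gives

$$
A_Tf_i(y_T)\le\sum_{t<T}a_t[\phi_i(v_{i,t})-\langle z_t,v_{i,t}\rangle]+\Theta_{i,T}.
$$

Now sum over $i$ and add $A_T\langle b,y_T\rangle=\sum_{t<T}a_t\langle b,z_t\rangle$. It remains to note that

$$
a_t\langle z_t,e_t\rangle=\frac{\|S_{t+1}\|^2-\|S_t\|^2-a_t^2\|e_t\|^2}{2\gamma_t}\ge\frac{\|S_{t+1}\|^2}{2\gamma_{t+1}}-\frac{\|S_t\|^2}{2\gamma_t}-\tfrac12L^2c_T.\qquad\square
$$

Denote by $\bar v_{i,T}=\frac1{A_T}\sum_{t<T}a_tv_{i,t}$ the historical averages of the emissions.

**Corollary 3.1** *If $B_T\le\lambda L^2c_TN_T$ with $\lambda\ge1$, then*

$$
f(p_T)-f_*\le4\lambda LR\,\frac{\sqrt{N_T}}{T+K},\tag{9}
$$

$$
f_*-\sum_i\phi_i(\bar v_{i,T})\le2\lambda LR\,\frac{\sqrt{N_T}}T,\qquad\Big\|\sum_i\bar v_{i,T}-b\Big\|\le6\lambda L\,\frac{\sqrt{N_T}}T.\tag{10}
$$

*Proof* By (1), $\sum_i\phi_i(v_{i,t})\le f_*+\langle p_*,e_t\rangle$. Hence (8) and (5) imply

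$$
A_T(f(y_T)-f_*)+\tfrac12\gamma_T\|z_T-p_*\|^2\le(\lambda+\tfrac12)R^2\gamma_T.\tag{11}
$$

By convexity and Lipschitz continuity of $f$,

$$
\begin{aligned}
\Gamma_T(f(p_T)-f_*)&\le A_T(f(y_T)-f_*)+Ka_TL\|z_T-p_*\|\\
&\le(\lambda+\tfrac12)R^2\gamma_T+\tfrac12K^2L^2c_T\;\le\;(\lambda+\tfrac58)R^2\gamma_T.
\end{aligned}
$$

Together with $\Gamma_T\ge\frac12a_T^2$, this proves (9).

Next, $A_T\ge\frac12Ta_T$, so $\gamma_T/A_T\le2L\sqrt{N_T}/(RT)$. The first bound in (10) follows from (8) and concavity of $\phi_i$. For the second, $\sum_i\bar v_{i,T}-b=\gamma_Tz_T/A_T$, and (11) gives $\|z_T\|\le3\lambda R$. □

## 4 Rates of Convergence Against Strategic Producers

In this section we treat one producer at a time, and write $\beta=\beta_i$ and $\tau=1/(1-\beta)\le K/3$. Let $\mu_j=\beta^j(K+j-1)$ for $j\ge0$. Then

$$
M_0:=\sum_{j\ge1}\mu_j=K\beta\tau+\beta^2\tau^2\le\tfrac49K^2,\qquad M_1:=\sum_{j\ge1}j\mu_j=K\beta\tau^2+2\beta^2\tau^3\le\tfrac5{27}K^3.\tag{12}
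$$

### 4.1 Cournot Paths

On a Cournot path, the middle term of (7) is a quadratic form in the producer's own emissions. Bounding its summands separately would lose a factor $H$. We show instead that the form is almost positive semidefinite. Put

$$
\alpha=1-\nu,\qquad\zeta_0=1,\qquad\zeta_l=-\nu\alpha^{l-1}\quad(l\ge1).
$$

This sequence is a multiplier of the type introduced by Zames and Falb [9]. Such multipliers were applied to optimization methods in [10].

**Lemma 4.1** *For every finitely supported sequence $\{x_k\}_{k\in\mathbb Z}\subset\mathbb R^m$,*

$$
\nu\sum_{l\ge0}\sum_{j\ge1}\zeta_l\mu_j\sum_{k\in\mathbb Z}\langle x_{k+l},x_{k+j}\rangle\ge-\tfrac12\sum_{k\in\mathbb Z}\|x_k\|^2.
$$

*Proof* Let $Z(\xi)=\sum_{l\ge0}\zeta_l\xi^l=\frac{1-\xi}{1-\alpha\xi}$ and $M(\xi)=\sum_{j\ge1}\mu_j\xi^j$. By Parseval's identity, it suffices to prove

$$
\operatorname{Re}[Z(\bar\xi)M(\xi)]\ge-K/2\qquad\text{for }\xi=\exp(\mathrm i\varphi)\ne1.\tag{13}
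$$

We have

$$
Z(\bar\xi)=|Z(\xi)|^2\Big(1+\frac{\nu\xi}{1-\xi}\Big),\qquad\frac{\xi M(\xi)}{1-\xi}=\frac{\xi M_0}{1-\xi}-\sum_{k\ge1}\xi^k\sum_{j\ge k}\mu_j,\qquad\operatorname{Re}\frac{\xi}{1-\xi}=-\frac12.
$$

Therefore, with $g_k=\mu_k-\nu\sum_{j\ge k}\mu_j$ for $k\ge0$,

$$
\operatorname{Re}[Z(\bar\xi)M(\xi)]=|Z(\xi)|^2\Big[-\tfrac12\nu M_0+\sum_{k\ge1}g_k\cos k\varphi\Big].\tag{14}
$$

Summing the series, we find

$$
g_k=\beta^k(g_0+\sigma k),\qquad\sigma=1-\nu\tau\ge\tfrac23,\qquad g_0=\sigma(K-1)-\nu\tau(\tau-1).
$$

Since $K\ge3\tau$, we have $g_0-2\sigma(\tau-1)\ge\frac23(\tau+1)-\frac13(\tau-1)>0$. Hence

$$
g_k-2g_{k+1}+g_{k+2}=\beta^k(1-\beta)^2[g_0+\sigma k-2\sigma(\tau-1)]\ge0.
$$

For any convex sequence tending to zero, $\frac12g_0+\sum_{k\ge1}g_k\cos k\varphi\ge0$ [11, Chap. V, Theorem 1.5]. So the bracket in (14) is at least $-\frac12(g_0+\nu M_0)=-\frac12\alpha^2K$. Finally, $|1-\alpha\xi|^2=\nu^2+\alpha|1-\xi|^2$ implies $\alpha|Z(\xi)|\le1$. This proves (13). □

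The extra weight is essential in this lemma. For $K=1$ and large $\tau$, the left-hand side of (13) is about $-\tau/2$ at $\varphi=1/\tau$.

**Theorem 4.1** *Let Assumption 2.1 hold, and apply method (4) with $\theta=1$. On every Cournot path and for all $T\ge1$,*

$$
f(p_T)-f_*\le4LR\,\frac{\sqrt{T+36H^2}}{T+3H}\le4LR\Big(\frac1{\sqrt{T+3H}}+\frac{6H}{T+3H}\Big).\tag{15}
$$

*The historical averages satisfy (10) with $\lambda=1$.*

*Proof* Fix $i$ and drop this index from $v_{i,t}$ and $D_{i,t}$. By Lemma 2.1, the choice $D_k=\sum_{j\ge1}\mu_j\omega_{k,j}v_{k+j}$ makes all $\delta_{i,k}$ zero. Since $\bar D_{t+1}-\bar D_t=\nu\sum_{l=0}^t\zeta_lD_{t-l}$, we have

$$
J:=\sum_{t<T}\langle v_t,\bar D_{t+1}-\bar D_t\rangle=\nu\sum_{l\ge0}\sum_{j\ge1}\zeta_l\mu_j\Sigma_{l,j},\qquad\Sigma_{l,j}=\sum_{0\le k<T-l}\omega_{k,j}\langle v_{k+l},v_{k+j}\rangle.
$$

Put $x_t=\sqrt{c_t}\,v_t$ for $0\le t<T$, and $x_t=0$ otherwise. Let us compare $\Sigma_{l,j}$ with $\Sigma'_{l,j}=\sum_{k\in\mathbb Z}\langle x_{k+l},x_{k+j}\rangle$.

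The indices $0\le k<T-\max\{l,j\}$ occur in both sums. For them, (6) gives

$$
0\le\sqrt{c_{k+l}c_{k+j}}-\omega_{k,j}\le\tfrac12(c_{k+l}-c_k)+\tfrac12(c_{k+j}-c_k)+\tfrac52j\eta_k.
$$

By telescoping and (6), these differences add up to at most $(\frac12l+\frac12j+5j)c_T$. In addition, $\Sigma_{l,j}$ has at most $(j-l)_+$ other terms, and $\Sigma'_{l,j}$ has at most $\min\{l,j\}$ other nonzero terms. This makes at most $j$ terms, each of magnitude at most $c_TL_i^2$. Thus

$$
|\Sigma_{l,j}-\Sigma'_{l,j}|\le\tfrac12(13j+l)\,c_TL_i^2.
$$

Note that $\sum_l|\zeta_l|=2$ and $\sum_ll|\zeta_l|=K$. By Lemma 4.1 and (12),

$$
-J\le c_TL_i^2\big[\tfrac12T+\nu(13M_1+\tfrac12KM_0)\big]\le c_TL_i^2\big[\tfrac12T+\tfrac{71}{27}K^2\big].
$$

Also, $\|\bar D_T\|\le c_TM_0L_i\le\frac49K^2c_TL_i$. Hence $\Theta_{i,T}\le c_TL_i^2(\frac12T+4K^2)$. Since $\sum_iL_i^2\le L^2$, we get $B_T\le L^2c_T(T+4K^2)$, and Corollary 3.1 applies with $\lambda=1$. □

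For $T\ge H^2$, bound (15) has the same order as for myopic producers.

Here is an informal interpretation. A producer with constant emission $v$ responds to a price $p+wv$ with some $w>0$, so it reports an antigradient of a Moreau envelope of $f_i$. Manipulation thus smooths the dual function, and $H/T$ is the rate of the smoothing technique [12] with one accelerated step per $H$ periods.

### 4.2 Nash Paths

When producers react to each other, condition (3) may fail. We then use only the fact that each producer can switch to myopic behavior.

**Theorem 4.2** *Let Assumption 2.1 hold, and apply method (4) with $\theta=2K$. On every Nash path and for all $T\ge1$,*

$$
f(p_T)-f_*\le14LR\sqrt{\frac H{T+3H}},\tag{16}
$$

*and (10) holds with $\lambda=1$. If instead $\theta=1$, then (9) and (10) hold on every Nash path with $\lambda=2K$.*

*Proof* Take $D_{i,t}=0$, fix $i$, and put $E_t=\sum_{s\ge t}\beta^{s-t}\delta_{i,s}$. Suppose that from period $t$ on, producer $i$ maximizes its current profit. It then earns $f_i(p'_s)$ in period $s$, where $p'_s$ are the new taxes. However the others react,

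$$
\|p'_s-p_s\|\le2L\sum_{t\le k<s}h_{s,k}.\tag{17}
$$

This deviation is not profitable. Since $\omega_{k,j}\le c_k$ and $c_k/\Gamma_k$ decreases,

$$
E_t\le\sum_{s\ge t}\beta^{s-t}[f_i(p_s)-f_i(p'_s)]\le2LL_iM_0\sum_{k\ge t}\beta^{k-t}\frac{c_k}{\Gamma_k}\le2LL_iM_0\tau\,\frac{c_t}{\Gamma_t}.
$$

Further, $\Gamma_{t-1}/\Gamma_t\ge(1-1/a_t)^2\ge1-2/K$, so that $\Gamma_t-\beta\Gamma_{t-1}\le\frac5{3\tau}\Gamma_t$. Using $\delta_{i,t}=E_t-\beta E_{t+1}$, we obtain

$$
\sum_{t<T}\Gamma_t\delta_{i,t}\le\Gamma_0E_0+\sum_{t=1}^{T-1}(\Gamma_t-\beta\Gamma_{t-1})E_t\le2LL_iM_0c_T\big(\tau+\tfrac53T\big).
$$

By (12), $\Theta_{i,T}\le LL_ic_T(K^2+\frac32KT)$. Hence $B_T\le L^2c_T(2KT+4K^2)$, and both claims follow from Corollary 3.1. For (16), note that $N_T\le12H(T+3H)$. □

### 4.3 Upper Limits on Pollution

In [1] the constraint is $\sum_iv_i\le b$, so that $f$ is minimized over $\mathbb R^m_+$. In this subsection, $p_*$ and $f_*$ refer to that problem.

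Theorem 4.2 remains valid if Step 1 is replaced by $z_t=(S_t)_+/\gamma_t$, with only the positive part of the excess bounded in (10). Three changes in the proofs are needed:

- In Lemma 3.1, use $\|(S_{t+1})_+\|\le\|(S_t)_++a_te_t\|$.
- In Corollary 3.1, use $\langle p_*,S_T\rangle\le\gamma_T\langle p_*,z_T\rangle$.
- In (17), use nonexpansiveness of the projection.

The proof of Theorem 4.1 requires a linear rule and does not cover this projection. Upper limits can instead be handled by treating the tax as a price of permits. Suppose that $b\ge0$ and $V_i\subset\mathbb R^m_+$. Admit one more participant, who may buy permits without using them: $V_0=\{v:0\le v\le2b\}$, $\phi_0=0$, and $\beta_0\le\bar\beta$. The dual function becomes

$$
F(p)=f(p)+2\langle b,p_-\rangle\ge f(p_+)+\langle b,p_-\rangle,
$$

and $F=f$ on $\mathbb R^m_+$. So $p_*$ minimizes $F$ over $\mathbb R^m$. Applied to the enlarged market with $3L$ in place of $L$, Theorem 4.1 bounds $f((p_T)_+)-f_*+\langle b,(p_T)_-\rangle$. Prices may thus be negative, but the resulting subsidy vanishes at the same rate as the error.

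## 5 Lower Complexity Bounds

Fix $L,R,H$ and $T\ge1$. The instances below satisfy Assumption 2.1 and do not depend on the rule. Their dimension is at most $2T+9$, and can be increased by adding unused pollutants. Our classes of rules are invariant under changes of units, so we may normalize $L$ and $R$.

We start with the standard resisting example [13], which also gives the cost of a delay.

**Proposition 5.1** *Let $d\ge1$ be an integer. There is an instance with one myopic producer and the following property. Under any monotone rule in which $p_t$ depends only on $\{e_k\}_{k\le t-d}$, some open-loop equilibrium has*

$$
f(p_T)-f_*\ge LR\sqrt{\frac d{T+d}}.
$$

*Proof* Take $m=\lfloor T/d\rfloor+1$, $b=0$, $\beta_1=0$, and

$$
V_1=\Big\{v\ge0:\sum_jv^{(j)}\le L\Big\},\qquad\phi_1(v)=\frac R{\sqrt m}\sum_jv^{(j)}.
$$

Then $f(p)=L\max_j(R/\sqrt m-p^{(j)})_+$ and $f_*=0$. In period $t\le T$, let the producer emit $L$ units of pollutant $\lfloor t/d\rfloor+1$. The tax on this pollutant is still zero and all taxes are nonnegative, so this is a best response. After period $T$, take any best responses. Then $f(p_T)=LR/\sqrt m$. □

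Now let $\beta=\bar\beta$ and $r=\lceil2T/H\rceil+2\le3(T+H)/H$. Since $\frac14\le\beta^H\le\frac12$, we have $\sum_{t=T}^{T+H-1}\beta^t\ge\frac12H4^{-T/H}$. Hence, for any nonnegative sequence $\{x_t\}$,

$$
\sum_{t\ge0}\beta^tx_t\le2^{-r}H\quad\Longrightarrow\quad\min_{T\le t<T+H}x_t\le\tfrac12.\tag{18}
$$

The next instance splits a chain between two agents, as in the communication lower bounds of [14]. Here the progress along the chain is limited by incentives.

**Theorem 5.1** *There is an instance with two producers such that*

$$
\max_{T\le t<T+H}f(p_t)-f_*\ge\frac{LR}{66}\cdot\frac H{T+H}
$$

*on every Cournot path of every linear rule, and in every open-loop equilibrium of every monotone rule.*

*Proof* Take $m=r$, $L=11\sqrt m$, and $R=\sqrt m$. There are $m$ plants. Plant $j$ runs at a level $u_j\in[3,4]$ and emits $u_j$ units of pollutant $j$. Plant 1 earns $u_1$. Plant $j\ge2$ earns nothing, but absorbs $u_j$ units of pollutant $j-1$.

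One producer owns the odd plants and the other owns the even ones. Both have discount factor $\beta$. Let $b=(0,\dots,0,3)$. Then $L_i\le4\sqrt m$.

With the conventions $p^{(0)}=1$ and $u_{m+1}=3$, the profit of plant $j$ is $u_j(p^{(j-1)}-p^{(j)})$, and

$$
e^{(j)}=u_j-u_{j+1},\qquad f(p)=3+\sum_{j=1}^m(p^{(j-1)}-p^{(j)})_+.
$$

So $p_*=(1,\dots,1)$ is optimal, and $f(p)-f_*\ge1-p^{(m)}$.

Fix $j$ and let $\pi_t=p_t^{(j-1)}-p_t^{(j)}$. Suppose that the owner keeps plant $j$ at level 3 forever, and mark the resulting quantities by hats. This does not affect the profits of its other plants. By monotonicity,

$$
\hat p_t^{(j)}\le\min\{0,p_t^{(j)}\},\qquad\hat p_t^{(j-1)}\ge\max\{0,p_t^{(j-1)}\}.
$$

Therefore,

$$
\hat\pi_t-\pi_t\ge(p_t^{(j)})_++(p_t^{(j-1)})_-.\tag{19}
$$

We claim that

$$
3\sum_t\beta^t(\hat\pi_t-\pi_t)\le\sum_t\beta^t(u_{j,t}-3)\pi_t.\tag{20}
$$

In an open-loop equilibrium, this just says that the deviation is not profitable. On a Cournot path of a linear rule, put $\kappa=1$ if $j=1$, and $\kappa=2$ otherwise. Then (3) and (2) give

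$$
(u_{j,t}-3)\Big[\pi_t-\kappa\sum_{s>t}\beta^{s-t}h_{s,t}u_{j,s}\Big]\ge0,\qquad\hat\pi_s-\pi_s=\kappa\sum_{t<s}h_{s,t}(u_{j,t}-3).
$$

Multiplying the first relation by $\beta^t$, summing, and using $u_{j,s}\ge3$, we obtain (20).

For $1\le j\le m$, define

$$
\rho_j=\sum_t\beta^t\big[(p_t^{(j)})_++(p_t^{(j-1)})_-\big],
$$

and put $\rho_0=H$, $\rho_{m+1}=0$. Note that $p_t^{(m)}\ge0$, and that $(u_{j,t}-3)\pi_t\le(p_t^{(j-1)})_++(p_t^{(j)})_-$. Thus (19) and (20) imply

$$
3\rho_j\le\rho_{j-1}+\rho_{j+1},\qquad1\le j\le m.
$$

By backward induction, $\rho_j\le\frac12\rho_{j-1}$. Hence $\sum_t\beta^tp_t^{(m)}\le2^{-r}H$. By (18), at some $t\in[T,T+H)$ the error is at least $\frac12=LR/(22r)$. □

For Nash paths, we use a trigger strategy in the sense of [15]. The stronger the rule reacts, the more severely one producer can punish another.

**Theorem 5.2** *There is an instance with two producers such that every linear rule has a Nash path with*

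$$
\max_{T\le t<T+H}f(p_t)-f_*\ge\frac{LR}{29}\sqrt{\frac H{T+H}}.
$$

*Proof* Number the pollutants $0,1,\dots,2r+2$. Take $L=5$, $R=\sqrt{2r+2}$, $b=(1,0,\dots,0)$, and $\beta_1=\beta_2=\beta$.

Producer 1 always emits one unit of pollutant 0. It also chooses emissions $u\ge0$ of the other pollutants with $\sum_ju^{(j)}\le1$, and earns $\sum_ju^{(j)}$. Producer 2 has zero utility and may emit up to two units of pollutant 0. Then

$$
f(p)=2(p^{(0)})_-+\max_{j\ge1}(1-p^{(j)})_+,\qquad f_*=0,
$$

and all excesses and taxes are nonnegative. Define the loss of producer 1 from period $t$ on as

$$
\Lambda_t=\sum_{s\ge t}\beta^s-\beta^tU_{1,t}.
$$

Each period contributes a nonnegative amount to it.

Let $w_k=\sum_{s>k}\beta^sh_{s,k}$ and $W_t=\sum_{k>t}w_k$. The sequence $W_t$ is nonincreasing and tends to zero. Split time into consecutive, possibly empty, phases:

- phase 0, where $W_t>H$;
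- phases $j=1,\dots,r$, where $2^{-j}H<W_t\le2^{1-j}H$;
- phase $r+1$, where $W_t\le2^{-r}H$. Denote its first period by $t_1$.

Suppose that producer 2 emits nothing, and consider the following plan of producer 1. In phase 0 it chooses $u=0$. In phase $j\ge1$ it emits one unit of pollutant $2j-1$ in the first period, and one unit of pollutant $2j$ in each later period.

The odd pollutants are untaxed when they are emitted. The discounted tax paid in phase $j$ is at most the sum of $w_k$ over the periods of that phase other than the first. So the total loss in the phases $j,\dots,r+1$ is at most $2^{1-j}H$. The loss in phase 0 is at most $H$. Consequently,

$$
\Lambda_t\le2W_t\qquad\text{for all }t<t_1.\tag{21}
$$

From $t_1$ on, replace this plan by a continuation minimizing $\Lambda_{t_1}$, which exists by compactness. This preserves (21). Since $\Lambda_{t_1}$ is affine in $u_{t_1}$, we can choose $u_{t_1}$ with at most one nonzero coordinate.

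Let producer 1 follow the resulting plan. Let producer 2 emit nothing unless producer 1 deviates before $t_1$, in which case it emits two units in all subsequent periods.

Producer 2 earns zero and can never earn more. If producer 1 first deviates at $t<t_1$, it pays a discounted tax $2W_t$ on pollutant 0, so by (21) it gains nothing. A first deviation at $t\ge t_1$ gains nothing by optimality of the continuation. Thus we have a Nash path.

One of the pollutants $2r+1$, $2r+2$ is not emitted in any period $t\le t_1$. Its taxes satisfy $\sum_t\beta^tp_t^{(j)}\le W_{t_1}\le2^{-r}H$. By (18), at some $t\in[T,T+H)$ the error is at least $\frac12=LR/(10\sqrt{2r+2})$. Finally, $2r+2\le8(T+H)/H$. □

Combining Theorems 4.1, 4.2, 5.1, 5.2, and Proposition 5.1 with $d=1$, we obtain the exact orders.

**Corollary 5.1** *Let $m\ge2T+9$. Consider the smallest bound on $\max_{T\le t<T+H}f(p_t)-f_*$ that a linear rule can guarantee for all instances satisfying Assumption 2.1. Up to absolute constants, it equals*

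$$
LR\Big(\frac1{\sqrt T}+\frac H{T+H}\Big)\quad\text{on Cournot paths},\qquad LR\sqrt{\frac H{T+H}}\quad\text{on Nash paths}.
$$

*Method (4) attains these orders for all $T$ simultaneously, with $\theta=1$ and $\theta=2K$, respectively.*

## 6 Conclusions

For linear rules with nonnegative coefficients, we have determined the cost of the producers' foresight in high dimension. It adds $H/\epsilon$ to the complexity on Cournot paths, and multiplies the complexity by $H$ on arbitrary Nash paths. The first bound is attained by changing one weight in double averaging and rescaling. It cannot be attained by a monotone rule with a delay of $H$ periods.

Several questions remain open. We have not proved the additive bound for unknown $H$, or for taxes projected onto $\mathbb R^m_+$. The equilibrium in Theorem 5.2 need not be subgame perfect, so the optimal rate under credible threats is not determined. Finally, the lower bounds do not cover rules that are not monotone.
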